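\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\FNA{\mathrm{FNA}}
\allowdisplaybreaks

\begin{document}

\title{\bf Rank Reversals and Individual Risk:\\ Sharp Bounds for Real-Valued Outcomes Given Kendall's Tau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A treatment that improves the distribution of an outcome can still harm many individuals. Under strong ignorability, the fraction negatively affected (FNA) is identified if treatment preserves ranks. With no restriction on ranks, it is confined only to the wide Makarov bounds. The classical measure of departure from rank preservation is Kendall's tau, but it is quadratic in the joint distribution, so the resulting identification problem is nonconvex. This article solves that problem for arbitrary real-valued marginals and any interval of values for the tau of the copula, other than the single points $\pm1$. We show that the restriction acts on the harmed subpopulation through just two linear inequalities, up to closure. We then obtain the sharp bounds on FNA in closed form. A lower limit on tau enters through Makarov's bound integrated over a sliding window of ranks, and an upper limit through a trimmed Mann--Whitney parameter. The same formula solves Kolmogorov's problem for a sum of two random variables when Kendall's tau is known. We also derive the sharp upper bound on the average loss for integrable outcomes under a lower limit on tau, sharp bounds on FNA when tau is restricted only on average over covariates, and finite-sample confidence limits for randomized trials. For a normal shift of half a standard deviation and tau equal to $0.9$, the Gaussian copula gives an FNA of $0.07\%$, while the sharp upper bound is $28\%$.
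\end{abstract}

\noindent{\bf Keywords}: Causal Inference; Copula; Fraction Negatively Affected; Makarov Bounds; Partial Identification; Sensitivity Analysis

\section{Introduction}

Decisions about a treatment depend on how many individuals it harms, as well as on its average effect. The fraction negatively affected (FNA) is the probability that the outcome under treatment is worse than the outcome under control (Zhang et al., 2013; Kallus, 2022). It depends on the joint distribution of the potential outcomes, which even a randomized trial does not reveal.

Two extreme cases are well understood. If individuals have the same ranks under treatment and control, the marginals determine FNA. If ranks are unrestricted, FNA lies between the bounds found by Makarov (1982) and R\"uschendorf (1982) for a problem posed by Kolmogorov; see also Fan and Park (2010). The two answers can be far apart. For a normal shift of half a standard deviation, the first is zero and the second is $[0,0.80]$.

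For binary outcomes, Wu et al.\ (2024) fill the space between these extremes with sharp bounds under a range for the Pearson correlation of the potential outcomes. They close by asking for the extremes of FNA over all copulas that share a range of correlation, when the outcome is continuous. In this article, we answer that question with correlation measured by Kendall's tau. Unlike the Pearson coefficient, tau is a property of the copula, and like FNA it does not depend on the scale of the outcome. It also has a direct meaning: one minus tau, divided by two, is the probability that treatment reverses the ranks of two randomly chosen individuals.

Kendall's tau has been used for this purpose since Heckman et al.\ (1997), who sampled permutations of quantiles at fixed values of tau. Sampling describes typical couplings and does not give bounds. Valid bounds follow by inserting the pointwise copula envelopes of Nelsen et al.\ (2001) into the inequalities of Williamson and Downs (1990); see Kaas et al.\ (2009) for sums of risks. For a difference, however, these inequalities use the upper envelope, which equals $\min(u,v)$ at every nonnegative tau. They then return the Makarov bounds, however close tau is to one. Optimal transport duality handles linear restrictions on the joint distribution (Ji et al., 2023), but tau is quadratic.

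Other work restricts the dependence in different ways. Examples are rank preservation for a known share of the population (Masten and Poirier, 2020), qualitative positive dependence (Frandsen and Lefgren, 2021; Mandel and Rodan, 2026), monotone response (C\^ot\'e and Wang, 2026), and a point-identifying model of rank persistence (Liang, 2026). The result closest to ours is due to Arnold et al.\ (2020), who found the smallest tau among couplings that harm no one. To our knowledge, the exact trade-off between tau and FNA has not been determined.

Our results are of three kinds. First, we remove the nonconvexity. Given the two marginal distributions of ranks in the harmed subpopulation, the possible values of tau form an interval whose endpoints are linear in those distributions. Second, we obtain explicit sharp bounds on FNA for arbitrary marginals, whether continuous, ordinal or mixed. For integrable outcomes and a lower limit on tau, we also obtain a formula for the largest average loss. Third, we extend the bounds on FNA to a restriction on the covariate average of tau, and give confidence limits for randomized trials that need no smoothness or margin condition.

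Section 2 sets up the problem. Section 3 gives the bounds conditional on covariates and illustrates them. Section 4 treats the marginal FNA and estimation, and Section 5 discusses limitations. The Supplementary Material contains a finite-population result and all proofs.

\section{Setup}

\subsection{Notation}

Let $X$ be a vector of covariates, $A\in\{0,1\}$ the treatment, and $Y^0,Y^1$ real-valued potential outcomes, with larger values preferred. We observe $(X,A,Y)$, where $Y=Y^A$.

\begin{assumption}[Strong Ignorability]\label{a1}
$(Y^0,Y^1)$ is independent of $A$ given $X$, and $0<\P(A=1\mid X)<1$.
\end{assumption}

Assumption \ref{a1} identifies $F_a(y\mid x)=\P(Y^a\le y\mid X=x)$ and the quantile functions $Q_a(u\mid x)=\inf\{y:F_a(y\mid x)\ge u\}$. Given $X=x$, we can write
\[
Y^0=Q_0(U\mid x),\qquad Y^1=Q_1(V\mid x),
\]
where the ranks $U$ and $V$ are uniform on $(0,1)$. Their joint law is a \emph{copula} $C_x$. Every measurable family of copulas is compatible with the observed data, because $A$ can be drawn independently of $(U,V)$ given $X$. We call a bound \emph{sharp} if it is the infimum or supremum over the copulas allowed. We write $z_+=\max(z,0)$, use $|\cdot|$ for length or area, and treat $[u,v]$ as empty when $u>v$.

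\subsection{Causal Estimands}

Let $I=\I(Y^1<Y^0)$ indicate harm. Our main estimands are
\[
\FNA(x)=\E(I\mid X=x),\qquad \FNA=\E\{\FNA(X)\}.
\]
We also consider the average loss $\E\{(Y^0-Y^1)_+\mid X=x\}$. Replacing $Y^1$ by $Y^1-d$ leaves the copula unchanged, so every result on FNA also applies to $\P(Y^1-Y^0<d)$ for any margin $d$.

Until Section 4, we fix $x$ and mostly suppress it. Then $\FNA(x)=C(H)$, where
\[
H=\{(u,v):Q_1(v)<Q_0(u)\},\qquad H^*=\{(u,v):(v,u)\notin H\}.
\]
Call a Borel set $E\subset(0,1)^2$ \emph{monotone} if $(u,v)\in E$, $u'\ge u$ and $v'\le v$ imply $(u',v')\in E$. Both $H$ and $H^*$ are monotone. The area $\theta=|H|$ is the Mann--Whitney parameter, the value of $\FNA(x)$ under independence.

\subsection{Makarov Bounds on FNA}

For a monotone set $E$, let $m(E)=\sup_{(u,v)\in E}(v-u)_+$, where a supremum over the empty set is zero. The following result is known (Makarov, 1982; R\"uschendorf, 1982); Lu et al.\ (2018) give the ordinal version.

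\begin{lemma}[Makarov Bounds]\label{makarov}
Under Assumption \ref{a1}, the sharp lower and upper bounds on $\FNA(x)$ are
\[
m(H)=\sup_y\{F_1(y)-F_0(y)\}_+,\qquad 1-m(H^*)=1-\sup_y\{F_0(y)-F_1(y-)\}_+ .
\]
\end{lemma}

Each bound uses the two distribution functions at a single outcome value. Once rank reversals are limited, their whole shape becomes informative.

\section{Sharp Sensitivity Analysis for $\FNA(x)$}

\subsection{The Role of Kendall's Tau}

For independent draws $(U,V)$ and $(U',V')$ from a copula $C$, define
\[
r(C)=\P(U<U',V>V'),\qquad c(C)=\P(U<U',V<V')=\tfrac12-r(C).
\]
Kendall's tau is $\kappa(C)=1-4r(C)=4c(C)-1$.

\begin{assumption}[Range of Kendall's Tau]\label{a2}
Given $X=x$, the potential outcomes have a copula with $\kappa_l(x)\le\kappa(C_x)\le\kappa_u(x)$. Here $-1\le\kappa_l\le\kappa_u\le1$ are specified measurable functions with $\kappa_l<1$ and $\kappa_u>-1$.
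\end{assumption}

The last two conditions exclude only the ranges $\{1\}$ and $\{-1\}$, for which the copula is known. Put
\[
\bar r=(1-\kappa_l)/4>0,\qquad \bar c=(1+\kappa_u)/4>0.
\]
When the outcomes have ties, the copula is not unique. The assumption can nevertheless be stated without latent ranks.

\begin{proposition}\label{ties}
Let $(\tilde Y^0,\tilde Y^1)$ be an independent copy of $(Y^0,Y^1)$ given $X=x$, and let $S=(Y^0-\tilde Y^0)(Y^1-\tilde Y^1)$. Assumption \ref{a2} holds at $x$ if and only if $\P(S<0)\le2\bar r$ and $\P(S>0)\le2\bar c$.
\end{proposition}

Thus $\kappa_l=0.9$ says that treatment strictly reverses the order of at most $5\%$ of pairs of individuals.

The copulas satisfying Assumption \ref{a2} need not form a convex set. For example, $V=U+1/3$ and $V=U+2/3$ modulo one both have $\kappa=1/9$, and their equal mixture has $\kappa=-1/9$. Our first theorem shows that this difficulty disappears for questions about the harmed subpopulation. Define
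\begin{align*}
\kappa^+(C)&=1-4\,\E_C\{(U-V)I\},\\
\kappa^-(C)&=4\theta-1-4\,\E_C\big[\{U+F_1(Y^0-)-V-F_0(Y^1)\}I\big].
\end{align*}
Both are affine in $C$ and depend only on the laws of $(U,I)$ and $(V,I)$.

\begin{theorem}[Linearization]\label{linear}
Let the marginals be arbitrary.

(a) Every copula satisfies $\kappa^-(C)\le\kappa(C)\le\kappa^+(C)$.

(b) Every number strictly between $\kappa^-(C)$ and $\kappa^+(C)$ is the tau of a copula that gives $(U,I)$ and $(V,I)$ the same laws as $C$ does.

(c) Let $w_0(Y^0)$ and $w_1(Y^1)$ be integrable. Under Assumptions \ref{a1} and \ref{a2}, the sharp bounds on $\E[\{w_0(Y^0)+w_1(Y^1)\}I]$ are its infimum and supremum over all copulas satisfying the two linear constraints
\[
\kappa^+(C)\ge\kappa_l,\qquad \kappa^-(C)\le\kappa_u.
\]
\end{theorem}

For equal continuous marginals, Theorem \ref{linear}(a) is the population form of the inequalities of Diaconis and Graham (1977) between tau and Spearman's footrule. Theorem \ref{linear}(b) says that nothing else links tau to the harmed subpopulation. Theorem \ref{linear}(c) covers FNA, the average loss, and the harm rate among individuals whose control outcome lies in a given set of positive probability.

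\subsection{Closed-Form Sharp Bounds on $\FNA(x)$}

For a monotone set $E$ and $s,p\ge0$, define the \emph{window function} and the \emph{trimmed area}
\[
W_E(s)=\int_{\mathbb R}\ \sup_{(u,v)\in E}\big|[u,v]\cap[t,t+s]\big|\,dt,\qquad
\Gamma_E(p)=\big|E\cap([0,1-p]\times[p,1])\big|.
\]
In terms of the marginals,
\begin{equation}\label{explicit}
\begin{aligned}
W_H(s)&=\int_{\mathbb R}\sup_y\big[\min\{F_1(y),t+s\}-\max\{F_0(y),t\}\big]_+\,dt,\\
W_{H^*}(s)&=\int_{\mathbb R}\sup_y\big[\min\{F_0(y),t+s\}-\max\{F_1(y-),t\}\big]_+\,dt,\\
\Gamma_H(p)&=\int_0^{1-p}\{F_1(Q_0(u)-)-p\}_+\,du,\qquad
\Gamma_{H^*}(p)=\int_0^{1-p}\{F_0(Q_1(u))-p\}_+\,du,
\end{aligned}
\end{equation}
for $p\le 1$. The integrand of $W_H$ is Makarov's expression restricted to ranks in $[t,t+s]$. The quantity $\Gamma_H(p)$ is what remains of $\theta$ after deleting the top fraction $p$ of control outcomes and the bottom fraction $p$ of treated outcomes. Let
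\begin{equation}\label{ell}
\ell(E)=\max\Big[\ \sup_{s>0}\frac{W_E(s)-\bar r}{s},\ \ \min\{p\ge0:\Gamma_E(p)\le\bar c\}\ \Big].
\end{equation}

\begin{theorem}[Sharp Bounds on FNA]\label{main}
Under Assumptions \ref{a1} and \ref{a2}, for arbitrary marginals, the sharp bounds on $\FNA(x)$ are
\[
L_{\FNA}(x)=\ell(H),\qquad U_{\FNA}(x)=1-\ell(H^*).
\]
Every value strictly between them is attained.
\end{theorem}

The first term in \eqref{ell} is at least $m(E)$, as is seen by letting $s\to\infty$. The second term is redundant when $\kappa_u=1$. Hence, if we assume only that rank reversals are rare, the largest possible harm rate is
\[
U_{\FNA}(x)=\inf_{s>0}\ \frac{s-W_{H^*}(s)+(1-\kappa_l)/4}{s}.
\]
The window length $s$ acts as a price, namely the number of reversals, per capita, needed to harm one more individual. Supplementary Material S1 makes this exact in finite populations and constructs the extremal pairings.

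Theorem \ref{main} also solves Kolmogorov's problem given Kendall's tau. Let $Z_1,Z_2$ have arbitrary known marginals and a copula with tau in $[\kappa_l,\kappa_u]$, where $\kappa_l<1$ and $\kappa_u>-1$. The sharp bounds on $\P(Z_1+Z_2<z)$ are those of Theorem \ref{main} with $Y^0=z-Z_1$, $Y^1=Z_2$ and the range $[-\kappa_u,-\kappa_l]$.

\subsection{Thresholds and the Size of the Harm}

We next ask when the best case involves no harm, and simplify the worst case for common marginals.

\begin{corollary}\label{zero}
Under Assumptions \ref{a1} and \ref{a2}, $L_{\FNA}(x)=0$ if and only if $F_1\le F_0$ and $\kappa_u\ge4\theta-1$.
\end{corollary}

For continuous marginals, Corollary \ref{zero} recovers the minimal tau of Arnold et al.\ (2020). It plays the role of the odds ratio threshold of Wu et al.\ (2024). Theorem \ref{main} gives the amount of harm that is forced below the threshold.

\begin{corollary}\label{peak}
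Suppose Assumptions \ref{a1} and \ref{a2} hold with $\kappa_u=1$, and $F_0,F_1$ are continuous. Suppose $\{F_0>F_1\}$ is an interval on which $F_0-F_1$ increases strictly to a maximum $h>0$ and then decreases strictly. For $0<z\le h$, let $y_-(z)\le y_+(z)$ be the solutions of $F_0-F_1=z$, and put
\[
p(z)=F_1(y_-(z))+1-F_0(y_+(z)).
\]
If $\bar r=\int_0^s\{p(s)-p(z)\}\,dz$ for some $s\in(0,h]$, then $U_{\FNA}(x)=p(s)$.
\end{corollary}

The quantity $p(s)$ is the mass of two tails. Harm requires the fewest reversals there, because the distribution functions are closest there.

FNA counts small and large losses equally. The next theorem bounds the average loss. Write $\mathrm{Lip}(\psi)$ for the Lipschitz constant of $\psi:(0,1)\to\mathbb R$.

\begin{theorem}[Sharp Bound on the Average Loss]\label{loss}
Suppose Assumptions \ref{a1} and \ref{a2} hold with $\kappa_u=1$, and $Y^0,Y^1$ are integrable given $X=x$. The sharp upper bound on $\E\{(Y^0-Y^1)_+\mid X=x\}$ is
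\[
\inf_{\psi}\Big[\bar r\,\mathrm{Lip}(\psi)+\int_0^1\{Q_0(u)-\psi(u)\}_+\,du+\int_0^1\{\psi(u)-Q_1(u)\}_+\,du\Big].
\]
\end{theorem}

The average loss is therefore small whenever a function with moderate slope passes between the two quantile functions and reversals are rare.

\subsection{Comparison and Illustration}

\begin{example}[Binary Outcomes]
Let $\mu_a=\P(Y^a=1)$ and $p=\FNA(x)$. By Proposition \ref{ties}, Assumption \ref{a2} reads
\[
p(p+\mu_1-\mu_0)\le\bar r,\qquad(\mu_0-p)(1-\mu_1-p)\le\bar c.
\]
On the Fr\'echet--Hoeffding interval, the first product increases in $p$ and the second decreases. The Pearson correlation is a decreasing affine function of $p$ when $0<\mu_0,\mu_1<1$. So for binary outcomes, Assumption \ref{a2} is the sensitivity model of Wu et al.\ (2024) in a different parametrization.
\end{example}

\begin{example}[Proportional Hazards]
Let $Y^0,Y^1$ be exponential survival times with hazard ratio $1/2$, so that the Makarov bounds are $[0,0.75]$. Taking $s=a(1-a)$ in Corollary \ref{peak} gives the exact curve
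\[
\kappa_l=1-2a^2-\tfrac43a^3+2a^4,\qquad U_{\FNA}(x)=a+a^2,\qquad0<a\le\tfrac12.
\]
\begin{center}
\begin{tabular}{c|ccccc}
\hline
$\kappa_l$&0.458&0.646&0.800&0.913&0.979\\
$U_{\FNA}(x)$&0.75&0.56&0.39&0.24&0.11\\
\hline
\end{tabular}
\end{center}
The copula envelope method gives $0.75$ in every column. In the other direction, $\theta=1/3$, so harm is unavoidable exactly when $\kappa_u<1/3$.
\end{example}

\begin{example}[Normal Outcomes]
Let $Y^0\sim N(0,1)$, $Y^1\sim N(1/2,1)$ and $\kappa_l=0.9$. Let $\Phi$ be the standard normal distribution function. Corollary \ref{peak} gives $U_{\FNA}(x)=2\{1-\Phi(w)\}$, where
\[
2\int_w^\infty\{\Phi(y)-\Phi(y-1/2)\}\,d\Phi(y)=0.025.
\]
Numerically, $w\approx1.07$ and $U_{\FNA}(x)\approx0.28$. By \eqref{ell}, the bound is unchanged if $\kappa_u=0.9$ as well. The Gaussian copula with $\kappa=0.9$ has correlation $\sin(0.45\pi)$ and gives $\FNA(x)\approx0.0007$. A sensitivity analysis within that family can thus understate harm several hundredfold, even with the correct marginals and the correct tau.
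\end{example}

\section{Sensitivity Analysis for FNA}

\subsection{Pointwise and Average Restrictions}

Specifying a range at every $x$ can be difficult. A weaker and simpler option is to restrict only $\E\{\kappa(C_X)\}$, which lets reversals concentrate in some covariate strata. Let $H_x$ be the set $H$ at $X=x$. For constants $\kappa_l,\kappa_u$ as in Assumption \ref{a2}, define
\[
\Lambda_E(s)=\min_{p\ge m(E)}\{\Gamma_E(p)+sp\},\qquad
\bar\ell(H)=\sup_{s>0}\frac{\max\{\E W_{H_X}(s)-\bar r,\ \E\Lambda_{H_X}(s)-\bar c\}}{s},
\]
and define $\bar\ell(H^*)$ likewise.

\begin{theorem}\label{marginal}
Suppose Assumption \ref{a1} holds.

(a) Under Assumption \ref{a2}, the sharp bounds on FNA are $\E\{L_{\FNA}(X)\}$ and $\E\{U_{\FNA}(X)\}$.

(b) Under the sole restriction $\kappa_l\le\E\{\kappa(C_X)\}\le\kappa_u$, where $\kappa_l<1$ and $\kappa_u>-1$, the sharp bounds on FNA are $\bar\ell(H)$ and $1-\bar\ell(H^*)$.
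\end{theorem}

In Theorem \ref{marginal}(b), one window length serves all strata. The least favorable allocation of reversals across strata therefore reduces to a scalar search.

\subsection{Estimation of the Bounds}

Return to a fixed $x$. Given distribution functions $\hat F_0,\hat F_1$, construct $\hat H$ and $\hat H^*$ as before. For a monotone set $E$, let
\[
E_\eta=\{(u,v)\in(0,1)^2:(u-\eta,v+\eta)\in E\},\qquad K=2(1+1/\bar r).
\]

\begin{theorem}\label{inference}
(a) If $\sup_y|\hat F_a(y)-F_a(y)|\le\eta$ for $a=0,1$, then $\ell(\hat H)$ and $1-\ell(\hat H^*)$ are within $K\eta$ of $L_{\FNA}(x)$ and $U_{\FNA}(x)$, respectively.

(b) Let $\hat F_a$ be the empirical distribution function of $n_a$ independent draws from $F_a$. Put
\[
\eta=\sqrt{\frac{\log(4/\alpha)}{2\min(n_0,n_1)}},\qquad \hat L=\ell(\hat H_\eta),\qquad\hat U=1-\ell\big((\hat H^*)_\eta\big).
\]
With probability at least $1-\alpha$, simultaneously for all ranges allowed in Assumption \ref{a2} and all margins $d$,
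\[
0\le L_{\FNA}(x)-\hat L\le2K\eta,\qquad0\le\hat U-U_{\FNA}(x)\le2K\eta.
\]
\end{theorem}

Theorem \ref{inference}(b) applies to a randomized trial, or to one stratum of a discrete covariate. For fixed $\kappa_l$, the limits approach the sharp bounds at the root-$n$ rate in the smaller arm, uniformly over all marginals. For general covariates, Theorem \ref{inference}(a) transfers the error of any estimator of the conditional distribution functions to the bounds.

\section{Discussion}

The marginals and a range for Kendall's tau determine explicit sharp bounds on individual harm, although they leave the joint distribution largely unknown. The reason is that reversals between harmed and unharmed individuals can be counted from their ranks alone. Reversals within either group can then be adjusted without changing who is harmed.

The results have several limits. The bounds on $\P(Y^1-Y^0<d)$ are sharp for each $d$ separately, and we do not describe the joint identified set for several margins. With ties, our restriction is that of Proposition \ref{ties}, which differs from a range for the tie-corrected coefficient $\tau_b$. With covariates, it concerns the conditional tau. We do not treat the Pearson or Spearman coefficients for nonbinary outcomes, or root-$n$ inference with continuous covariates. Finally, the range for tau must come from subject knowledge, since the data place no restriction on it.

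\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arnold, S., Molchanov, I. and Ziegel, J. F. (2020). Bivariate distributions with ordered marginals. \emph{J. Multivariate Anal.} 177, 104585.

C\^ot\'e, B. and Wang, R. (2026). Probability of worthwhile effect of monotone-response treatments. arXiv:2607.14414.

Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. \emph{J. R. Statist. Soc. B} 39, 262--268.

Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. \emph{Econometric Theory} 26, 931--951.

Frandsen, B. R. and Lefgren, L. J. (2021). Partial identification of the distribution of treatment effects with an application to the Knowledge is Power Program (KIPP). \emph{Quant. Econ.} 12, 143--171.

Heckman, J. J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments: accounting for heterogeneity in programme impacts. \emph{Rev. Econ. Stud.} 64, 487--535.

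Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Kaas, R., Laeven, R. J. A. and Nelsen, R. B. (2009). Worst VaR scenarios with given marginals and measures of association. \emph{Insurance Math. Econom.} 44, 146--158.

Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. \emph{Adv. Neural Inf. Process. Syst.} 35.

Kellerer, H. G. (1984). Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete} 67, 399--432.

Liang, T. (2026). Nonparametric point identification of treatment effect distributions via rank stickiness. arXiv:2604.21548.

Lu, J., Ding, P. and Dasgupta, T. (2018). Treatment effects on ordinal outcomes: causal estimands and sharp bounds. \emph{J. Educ. Behav. Statist.} 43, 540--567.

Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory Probab. Appl.} 26, 803--806.

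Mandel, M. and Rodan, D. (2026). Bounding causal effects for ordinal outcomes under positive dependence. arXiv:2606.15754.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

Masten, M. A. and Poirier, A. (2020). Inference on breakdown frontiers. \emph{Quant. Econ.} 11, 41--111.

Mikusi\'nski, P., Sherwood, H. and Taylor, M. D. (1992). Shuffles of Min. \emph{Stochastica} 13, 61--74.

Nelsen, R. B., Quesada-Molina, J. J., Rodr\'iguez-Lallena, J. A. and \'Ubeda-Flores, M. (2001). Bounds on bivariate distribution functions with given margins and measures of association. \emph{Comm. Statist. Theory Methods} 30, 1155--1162.

Nutz, M. and Wang, R. (2022). The directional optimal transport. \emph{Ann. Appl. Probab.} 32, 1400--1420.

R\"uschendorf, L. (1982). Random variables with maximum sums. \emph{Adv. Appl. Probab.} 14, 623--632.

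R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference} 139, 3921--3927.

Williamson, R. C. and Downs, T. (1990). Probabilistic arithmetic I: numerical methods for calculating convolutions and dependency bounds. \emph{Int. J. Approx. Reason.} 4, 89--158.

Wu, P., Ding, P., Geng, Z. and Liu, Y. (2024). Quantifying individual risk for binary outcomes. arXiv:2402.10537; to appear in \emph{J. R. Statist. Soc. B}.

Zhang, Z., Wang, C., Nie, L. and Soon, G. (2013). Assessing the heterogeneity of treatment effects via potential outcomes of individual patients. \emph{J. R. Statist. Soc. C} 62, 687--704.
\par\endgroup

\newpage
\begin{center}\bf\Large Supplementary Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}\setcounter{proposition}{0}
\renewcommand{\thesection}{S\arabic{section}}
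\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}

\section{An Exact Result for Finite Populations}

Consider $n$ individuals. A permutation $\sigma$ pairs control rank $i$ with treated rank $\sigma(i)$, and $\mathrm{inv}(\sigma)$ is its number of inversions. Let $E\subset\{1,\dots,n\}^2$ be monotone, in the same sense as before. We ask how many inversions are needed to reduce the number of pairs $(i,\sigma(i))$ that lie in $E$.

Arrange letters $u_1,\dots,u_n$ and $v_1,\dots,v_n$ in one word, each type in increasing order, so that $v_j$ precedes $u_i$ exactly when $(i,j)\in E$. Monotonicity makes this possible. Read the word as a path that steps up at each $v$ and down at each $u$.

After $a$ letters $u$ and $b$ letters $v$, the path is at \emph{position} $(a,b)$ and has \emph{height} $b-a$. If $b>a$, then $v_b$ precedes $u_{a+1}$, so $(a+1,b)\in E$. Let $h$ be the maximum height. The \emph{level} of a step is the larger of the heights at its two ends.

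At each level $z\in\{1,\dots,h\}$, the steps alternate between up and down, starting up and ending down. We use two ways of grouping them.
\begin{itemize}
\item An \emph{excursion} is an up step $v_j$ together with the next down step $u_i$ at the same level.
\item A \emph{gap} is a down step $u_i$ together with the next up step $v_{j'}$ at the same level. Its \emph{price} is $j'-i$. The position after $u_i$ is $(i,i+z-1)$, so the price lies between $z$ and $n$.
\end{itemize}
The letter $v_j$ has positive level exactly when it precedes $u_j$. Hence the number of excursions is $k_0=\#\{j:(j,j)\in E\}$, and the number of gaps is $k_0-h$. Let $\pi_1\le\dots\le\pi_{k_0-h}$ be the prices of the gaps. For integers $s\ge0$, put
\[
W_n(s)=\sum_{t\in\mathbb Z}\ \max_{(a,b)}\big|[a,b]\cap[t,t+s]\big|,
\]
where the maximum is over the positions of the path.

\begin{proposition}\label{finite}
(a) $W_n(s)=sk_0-\sum_g(s-\pi_g)_+$.

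(b) For $0\le g\le k_0-h$, there is a permutation $\sigma_g$ with exactly $k_0-g$ pairs in $E$ and $\mathrm{inv}(\sigma_g)=\pi_1+\dots+\pi_g$.

(c) No permutation with at most $k_0-g$ pairs in $E$ has fewer inversions.
\end{proposition}

\begin{proof}
We first show that, for each integer $s\ge0$,
\begin{equation}\label{cancel}
\sum_{\text{excursions }(v_j,u_i)\text{ of level}>s}(s+i-j)=0.
\end{equation}
A stretch of the path that leaves height $s$ upward and first returns to it runs from some $(a,a+s)$ to some $(a',a'+s)$. Its letters are $u_{a+1},\dots,u_{a'}$ and $v_{a+s+1},\dots,v_{a'+s}$, so its excursions contribute zero in total. These stretches partition the excursions of level above $s$, which proves \eqref{cancel}.

\emph{Part (a).} Fix $1\le z\le s$. The overlap of $[a,b]$ and $[t,t+s]$ is at least $z$ exactly when
\[
b-a\ge z\quad\text{and}\quad a+z-s\le t\le b-z.
\]
Between the two steps of an excursion $(v_j,u_i)$ of level $z$, the position runs from $(j-z,j)$ to $(i-1,i-1+z)$. The corresponding intervals of $t$ are nonempty, and each step raises one endpoint by one. Their integer points therefore fill $\{j-s,\dots,i-1\}$, a set of size $s+i-j$.

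For successive excursions of level $z$, both endpoints of these sets increase. Two consecutive sets share $(s-\pi)_+$ points, where $\pi$ is the price of the gap between them. So the number of $t$ for which the maximum overlap is at least $z$ is
\[
\sum_{\text{excursions of level }z}(s+i-j)-\sum_{\text{gaps of level }z}(s-\pi)_+.
\]
Summing over $z\le s$ gives $W_n(s)$. Levels above $s$ may be added to the sum, by \eqref{cancel} and because their prices exceed $s$. Finally, \eqref{cancel} with $s=0$ shows that $i-j$ sums to zero over all excursions. This proves (a).

\emph{Part (b).} Mark all steps of positive level, except those in the $g$ cheapest gaps. Pair the marked $u$'s with the marked $v$'s in increasing order, and pair the unmarked letters in the same way. Call the result $\sigma_g$.

In a prefix of height $D$, the number of marked $v$'s minus the number of marked $u$'s equals $D_+$ plus the number of chosen gaps that have begun but not ended. This is at least $\max(D,0)$. The same difference for unmarked letters is then at most zero. Thus each marked $v$ precedes its partner, and each unmarked $u$ precedes its partner. Exactly the $k_0-g$ marked pairs lie in $E$.

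There are no inversions within either class. Let $(i,j)$ be a marked pair and $(i',j')$ any other pair. The configuration $i'>i$, $j'<j$ is impossible: it would put $(i',j')$ in $E$ and create an inversion among marked pairs. So the two pairs form an inversion exactly when $\I(i'<i)-\I(j'<j)=1$, and this difference is zero otherwise. Summing over $(i',j')$ gives $i-j$. Hence
\[
\mathrm{inv}(\sigma_g)=\sum_{u_i\text{ marked}}i-\sum_{v_j\text{ marked}}j.
\]
This is zero for $g=0$ by \eqref{cancel}, and unmarking a gap adds its price. This proves (b).

Set $\pi_0=0$ and $\pi_{k_0-h+1}=\infty$. Parts (a) and (b) give
\begin{equation}\label{tight}
\mathrm{inv}(\sigma_g)+s(k_0-g)=W_n(s)\quad\text{for integers }s\in[\pi_g,\pi_{g+1}].
\end{equation}

\emph{Part (c).} Let $\sigma$ have $k$ pairs in $E$. Suppose $[a,b]\cap[t,t+s]=[a',b']$ with $a'<b'$. At least $b'-a'$ pairs $(i,j)$ of $\sigma$ have $i>a'$ and $j\le b'$. They lie in $E$ and satisfy $j-s\le t\le i-1$. Summing over $t$ gives
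\[
W_n(s)\le sk+\sum_i\{i-\sigma(i)\}_+\le sk+\mathrm{inv}(\sigma),
\]
because at least $i-\sigma(i)$ indices $i'<i$ have $\sigma(i')>\sigma(i)$. Comparing with \eqref{tight} at $s=\pi_g$ proves (c).
\end{proof}

\section{Proofs}

\subsection{Preliminary Lemmas}

Let $C_{\rm co}$ and $C_{\rm anti}$ be the copulas with $V=U$ and $V=1-U$. Call $C$ \emph{admissible} if $\kappa_l\le\kappa(C)\le\kappa_u$, that is, if $r(C)\le\bar r$ and $c(C)\le\bar c$.

\begin{lemma}\label{repair}
(a) $\frac12\E_C|U-V|=\E_C(U-V)_+\le r(C)$.

(b) For $0\le\epsilon\le1$,
\[
r\{(1-\epsilon)C+\epsilon C_{\rm co}\}\le(1-\epsilon^2)r(C),\qquad
c\{(1-\epsilon)C+\epsilon C_{\rm anti}\}\le(1-\epsilon^2)c(C).
\]

(c) Suppose $r(C_1)\le\bar r+\eta$ and $c(C_2)\le\bar c+\eta$, with $\eta\ge0$. Then there is an admissible copula $(1-\epsilon)C+\epsilon C'$, where $C$ is a mixture of $C_1$ and $C_2$, $C'\in\{C_{\rm co},C_{\rm anti}\}$, and $\epsilon^2\le\eta/\min(\bar r,\bar c)$.
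\end{lemma}

\begin{proof}
Part (a) follows from $\E(U-V)=0$ and $\P(U'<u,V'>v)\ge(u-v)_+$.

For (b), a draw from $C$ and a draw from $C_{\rm co}$ are discordant with probability $\E_C|U-V|$. The first left-hand side therefore equals $(1-\epsilon)^2r(C)+\epsilon(1-\epsilon)\E_C|U-V|$, and (a) gives the bound. Replacing $V$ by $1-V$ gives the second inequality.

For (c), tau is continuous along mixtures, so some mixture $C$ has $\kappa(C)\in[\kappa_l-4\eta,\kappa_u+4\eta]$. If $\kappa(C)<\kappa_l$, then mixing with $C_{\rm co}$ at $\epsilon^2=\eta/(\bar r+\eta)$ gives $r\le\bar r$ by (b). Some weight no larger than this gives $\kappa=\kappa_l$ exactly. The case $\kappa(C)>\kappa_u$ is symmetric.
\end{proof}

The next pairing is the discrete form of the coupling studied by Arnold et al.\ (2020) and Nutz and Wang (2022). Consider a word with equally many $u$'s and $v$'s, each type in increasing order. Call one type \emph{opening} and the other \emph{closing}, and suppose no prefix has more closing than opening letters. The \emph{nested pairing} matches each closing letter with the most recent unmatched opening letter.

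\begin{lemma}\label{nested}
In the nested pairing, the number of concordant unordered pairs of matches equals the number of ways to choose a closing letter and a later opening letter.
\end{lemma}

\begin{proof}
Two matches are either nested or disjoint. Nested matches are discordant, and both opening letters precede both closing letters. Disjoint matches are concordant, and contain exactly one instance of a closing letter before an opening letter.
\end{proof}

\subsection{Proof of Proposition \ref{ties}}

\begin{proof}
A strict inequality between outcomes implies the same inequality between ranks. Hence $\P(S<0)\le2r(C)$ and $\P(S>0)\le2c(C)$ for every copula of $(Y^0,Y^1)$, which proves necessity.

For sufficiency, let $\xi$ be an independent uniform variable. Let $U$ and $V$ be the population ranks of $(Y^0,Y^1,\xi)$ and $(Y^1,Y^0,\xi)$ in lexicographic order. These ranks are obtained by applying the distributional transform twice, first conditionally on the leading coordinate. They are therefore uniform, with $Q_0(U)=Y^0$ and $Q_1(V)=Y^1$ almost surely (R\"uschendorf, 2009). Pairs with $S=0$ become concordant, so this copula $C_1$ has $2r(C_1)=\P(S<0)$.

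Using $(Y^0,-Y^1,\xi)$ and $(Y^1,-Y^0,-\xi)$ instead makes those pairs discordant, and gives $2c(C_2)=\P(S>0)$. By Lemma \ref{repair}(c) with $\eta=0$, a mixture of $C_1$ and $C_2$ is admissible. It is again a copula of $(Y^0,Y^1)$.
\end{proof}

\subsection{Proof of Theorem \ref{linear}}

\begin{proof}
\emph{Part (a).} Take two independent draws with harm indicators $I,I'$, and let $p=C(H)$. On $\{I=1,I'=0\}$, monotonicity rules out $U<U'$, $V>V'$. There the indicator of discordance equals $\I(U'<U)-\I(V'<V)$. This difference has mean zero on $\{I=I'=1\}$ by symmetry. Therefore
\begin{equation}\label{between}
b:=\P(I=1,\ I'=0,\ \text{discordant})=\E\{(U-V)I\}.
\end{equation}
Pairs with $I\ne I'$ contribute $b$ to $r(C)$ and $p(1-p)-b$ to $c(C)$. In particular $r(C)\ge b$, which is $\kappa\le\kappa^+$.

Let $\alpha_i$ and $\beta_i$ be the two marginals of $C$ restricted to $\{I=i\}$, and let $\lambda$ be Lebesgue measure on $(0,1)$. If $I=I'=0$ and $(U,V')\in H$, monotonicity gives $U>U'$ and $V>V'$. If $I=I'=1$ and $(U,V')\notin H$, it gives $U<U'$ and $V<V'$. Hence
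\begin{equation}\label{conc}
c(C)\ge(\alpha_0\otimes\beta_0)(H)+(\alpha_1\otimes\beta_1)(H^c)+p(1-p)-b.
\end{equation}
Substitute $\alpha_0=\lambda-\alpha_1$ and $\beta_0=\lambda-\beta_1$. The two terms in $\alpha_1\otimes\beta_1$ add to $p^2$, so the right-hand side is
\[
\theta-(\alpha_1\otimes\lambda)(H)-(\lambda\otimes\beta_1)(H)+p-b.
\]
Here $(\alpha_1\otimes\lambda)(H)=\E\{F_1(Y^0-)I\}$ and $(\lambda\otimes\beta_1)(H)=p-\E\{F_0(Y^1)I\}$. Thus the right-hand side of \eqref{conc} equals $\{1+\kappa^-(C)\}/4$.

\emph{Part (b).} Draw $n$ independent points $(U_i,V_i)$ from $C$ and split them into those in $H$ and those outside. We re-pair the coordinates within each group in one of two ways.

\emph{Sorting.} Pair the coordinates in increasing order. If two discordant points are both in $H$, or both outside, exchanging their second coordinates preserves this by monotonicity. Sorting is a sequence of such exchanges, so it preserves group membership.

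\emph{Nesting.} Order two disjoint copies of $(0,1)$ in the usual way within each copy, and let $v\prec u$ exactly when $(u,v)\in H$. By monotonicity this is a total order, so each group defines a word. Let $v$ be the opening type in the harmed group and $u$ in the other. The original pairing shows that the prefix condition holds. Apply the nested pairing. Opening letters still precede their partners, so group membership is preserved.

For either method, let $\hat C_n$ be the resulting empirical measure and $C_n=\E\hat C_n$. Then $C_n$ gives $(U,I)$ and $(V,I)$ exactly the same laws as $C$. In particular, it is a copula.

Extend the definitions of $r$ and $c$ by strict inequalities to empirical measures. The number of discordances between the groups is
\[
\sum_{i:I_i=1}\ \sum_{j:I_j=0}\{\I(U_j<U_i)-\I(V_j<V_i)\},
\]
which re-pairing does not change. Sorting leaves no other discordances, so $\E r(\hat C_n)=(1-1/n)b$. For nesting, Lemma \ref{nested} counts the concordances within the groups as
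\[
\#\{(i,j):I_i=I_j=0,\ (U_i,V_j)\in H\}+\#\{(i,j):I_i=I_j=1,\ (U_i,V_j)\notin H\}.
\]
Hence $\E c(\hat C_n)$ is $1-1/n$ times the right-hand side of \eqref{conc}.

It remains to pass from $\hat C_n$ to $C_n$. Let $\hat C_n'$ be an independent copy, and let $\Delta_n$ be the supremum of $|\hat C_n(R)-\hat C_n'(R)|$ over rectangles $R$. Since
\[
c(C_n)=\E\int\hat C_n'\{(0,u)\times(0,v)\}\,d\hat C_n(u,v),
\]
we have $|c(C_n)-\E c(\hat C_n)|\le\E\Delta_n$, and likewise for $r$.

In a sorted group, the number of points with $U\le u$ and $V\le v$ is the smaller of the two marginal counts. In a nested group, let $O(\omega)$ and $N(\omega)$ count the opening and closing letters up to and including $\omega$. The number of matches opened by $\omega$ and not closed by $\omega'$ is
\[
\min_{\omega\preceq\omega''\preceq\omega'}\{O(\omega'')-N(\omega'')\}\quad\text{if }\omega\preceq\omega',\qquad O(\omega)-N(\omega')\quad\text{otherwise}.
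\]
In both cases the joint counts are Lipschitz functions, in the supremum norm, of the group's marginal counting functions. By the Glivenko--Cantelli theorem, these functions divided by $n$ have the same uniform limits in both samples. So $\E\Delta_n\to0$.

It follows that $\kappa(C_n)\to\kappa^+(C)$ under sorting and $\kappa(C_n)\to\kappa^-(C)$ under nesting. Mixtures of the two keep the laws of $(U,I)$ and $(V,I)$, and reach every intermediate tau for large $n$.

\emph{Part (c).} Admissible copulas satisfy the linear constraints by (a). Conversely, if $C$ satisfies them, then $[\kappa^-(C),\kappa^+(C)]$ meets $[\kappa_l,\kappa_u]$. By (b), or by taking $C$ itself when the first interval is a point, there are copulas with the same objective value and tau arbitrarily close to $[\kappa_l,\kappa_u]$. Lemma \ref{repair}(c), with $C_1=C_2$, makes them admissible with an arbitrarily small $\epsilon$. The objective changes by at most $2\epsilon\{\E|w_0(Y^0)|+\E|w_1(Y^1)|\}$.
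\end{proof}

\subsection{Proof of Theorem \ref{main}}

We first check \eqref{explicit}. A point lies in $H$ exactly when $u>F_0(y)$ and $v\le F_1(y)$ for some $y$. A point of $H^*$ satisfies $u\ge F_1(y-)$ and $v\le F_0(y)$ for some $y$, and these conditions with the first inequality strict imply membership. Overlap lengths are continuous in the endpoints, which gives the formulas for $W$. Those for $\Gamma$ follow from Fubini's theorem.

Let $E$ be monotone. Since $\int|[u,v]\cap[t,t+s]|\,dt=s(v-u)_+$,
\begin{equation}\label{sandwich}
s\,m(E)\le W_E(s)\le s.
\end{equation}
Also, $W_E$ is continuous by dominated convergence. The set $E$ meets each line $u+v=w$ in a segment that ends at the lower or right side of the square. If $e(w)$ is the horizontal length of that segment, then
\begin{equation}\label{slices}
\Gamma_E(p)=\int_0^2\{e(w)-p\}_+\,dw.
\end{equation}
So $\Gamma_E$ is continuous, convex and nonincreasing. Finally, $E\subset\{v\le u+m(E)\}$ gives $\Gamma_E(m(E))\le1/2$. This shows that the second term in \eqref{ell} is redundant when $\kappa_u=1$.

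\begin{lemma}[Validity]\label{valid}
Let $C$ be a copula and $p=C(E)$. Then
\[
W_E(s)\le r(C)+sp\ \text{ for all }s>0,\qquad p\ge m(E),\qquad\Gamma_E(p)\le c(C).
\]
\end{lemma}

\begin{proof}
Suppose $(u,v)\in E$ and $[u,v]\cap[t,t+s]=[a,b]$ with $a<b$. Then
\[
b-a\le\P(U\ge a,V\le b)\le\P\{(U,V)\in E,\ V-s\le t\le U\}.
\]
Take the supremum over $E$ and integrate over $t$. By Lemma \ref{repair}(a),
\[
W_E(s)\le\E\big[(s+U-V)_+\I\{(U,V)\in E\}\big]\le sp+r(C).
\]
Letting $s\to\infty$ and using \eqref{sandwich} gives $p\ge m(E)$.

Let $\alpha_0,\beta_0$ be the marginals of $C$ restricted to $E^c$. As in \eqref{conc}, $c(C)\ge(\alpha_0\otimes\beta_0)(E)$. Both measures have mass $1-p$ and density at most one. The indicator of $E$ increases in $u$ and decreases in $v$. So the product measure of $E$ is smallest when $\alpha_0$ and $\beta_0$ are Lebesgue measure on $[0,1-p]$ and $[p,1]$, and it then equals $\Gamma_E(p)$.
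\end{proof}

A permutation $\sigma$ defines two copulas, called \emph{shuffles} (Mikusi\'nski et al., 1992). Divide the square into $n^2$ equal open cells. Spread mass $1/n$ uniformly on the diagonal of each cell $(i,\sigma(i))$, or else on the antidiagonal of each. In the first case $r=\mathrm{inv}(\sigma)/n^2$. In the second, $c$ is the number of non-inversions divided by $n^2$.

\begin{lemma}[Approximation]\label{attain}
Let $p\ge m(E)$ and $n\ge1$.

(a) Some shuffle has $C(E)\le p+2/n$ and $r(C)\le\sup_{s\ge0}\{W_E(s)-sp\}+6/n$.

(b) Some shuffle has $C(E)\le p+2/n$ and $c(C)\le\Gamma_E(p)+2/n$.

(c) $W_E(s)=\inf_C\{r(C)+sC(E)\}$. In particular, $W_E$ is concave and nondecreasing.
\end{lemma}

\begin{proof}
Let $E^{(n)}$ index the cells that meet $E$. It is monotone, and we apply Section S1 to it. If $\sigma$ has $k$ pairs in $E^{(n)}$, its shuffles satisfy $C(E)\le k/n$.

For a position $(a,b)$ with $b>a$, the cell $(a+1,b)$ contains a point $(u,v)\in E$. Thus $nu<a+1$ and $nv>b-1$. This gives $h\le nm(E)+2$. It also shows that replacing $[a,b]$ by $[nu,nv]$ loses at most $2$ from any overlap. Shifting the window by at most one loses at most one more. At most $n+s$ integers $t$ contribute to $W_n(s)$, so
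\begin{equation}\label{grid}
W_n(s)\le n^2W_E(s/n)+3(n+s).
\end{equation}

\emph{Part (a).} Let $k=\lfloor np\rfloor+2$, so that $k\ge h$ and $k\ge np$. If $k_0\le k$, use the identity permutation. Otherwise use $\sigma_g$ with $g=k_0-k$, and let $s=\pi_g\le n$. By \eqref{tight} and \eqref{grid},
\[
\frac{\mathrm{inv}(\sigma_g)}{n^2}=\frac{W_n(s)-sk}{n^2}\le W_E(s/n)-\frac sn\,p+\frac6n.
\]

\emph{Part (b).} Let $k=\lfloor np\rfloor+2$ again. If $k\ge n$, use $C_{\rm anti}$. Otherwise pair $u_{n-k+1},\dots,u_n$ with $v_k,\dots,v_1$, in that order. These pairs are discordant with each other and with all remaining pairs.

Delete these letters from the word. At position $(a,b)$, the remaining prefix has $\min(a,n-k)$ letters $u$ and $(b-k)_+$ letters $v$. The first number is at least the second, because $k\ge h$. Apply the nested pairing with $u$ opening. None of its pairs lies in $E^{(n)}$, so $C(E)\le k/n$.

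By Lemma \ref{nested}, the number of non-inversions is the number of $(i,j)\in E^{(n)}$ with $i\le n-k$ and $j>k$. These cells lie in $[0,1-p]\times[p,1]$. Each antidiagonal of the grid has at most one cell that meets $E$ without being contained in it. The count is therefore at most $n^2\Gamma_E(p)+2n$.

\emph{Part (c).} Lemma \ref{valid} gives one inequality. For the other, let $s_n=\lceil ns\rceil$ and choose $g$ with $\pi_g\le s_n\le\pi_{g+1}$. By \eqref{tight}, the diagonal shuffle of $\sigma_g$ has $r(C)+sC(E)\le W_n(s_n)/n^2$. Now use \eqref{grid} and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{valid}, every admissible copula has $C(E)\ge\ell(E)$.

Conversely, let $p=\ell(E)$. Then $W_E(s)-sp\le\bar r$ for all $s\ge0$ and $\Gamma_E(p)\le\bar c$. Also $p\ge m(E)$ by \eqref{sandwich}. Lemma \ref{attain} gives copulas $C_1,C_2$, each assigning mass at most $p+2/n$ to $E$, with $r(C_1)\le\bar r+6/n$ and $c(C_2)\le\bar c+6/n$. Lemma \ref{repair}(c) then gives an admissible copula with
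\[
C(E)\le p+\frac2n+\sqrt{\frac{6}{n\min(\bar r,\bar c)}}.
\]
So the infimum of $C(E)$ over admissible copulas is $\ell(E)$.

Taking $E=H$ gives the lower bound. Exchanging $U$ and $V$ preserves tau, and the exchanged copula gives mass $1-C(H)$ to $H^*$. Taking $E=H^*$ therefore gives the upper bound.

Finally, let $p$ lie strictly between the bounds. There are admissible copulas with $C(H)<p$ and with $C(H)>p$. Mixing one of them with $C_{\rm co}$ gives $C_1(H)=p$, and $r(C_1)\le\bar r$ by Lemma \ref{repair}(b). Mixing one of them with $C_{\rm anti}$ gives $C_2(H)=p$ and $c(C_2)\le\bar c$. By Lemma \ref{repair}(c) with $\eta=0$, some mixture of $C_1$ and $C_2$ is admissible, and it gives mass $p$ to $H$.
\end{proof}

\subsection{Proofs of Corollaries \ref{zero} and \ref{peak}}

\begin{proof}[Proof of Corollary \ref{zero}]
If $F_1\le F_0$, then $W_H=0$ and the first term of $\ell(H)$ is zero. Otherwise that term is at least $m(H)>0$. The second term is zero exactly when $\Gamma_H(0)=\theta\le\bar c$.
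\end{proof}

\begin{proof}[Proof of Corollary \ref{peak}]
Let $0<z<s\le h$. The overlap of $[F_1(y),F_0(y)]$ and $[t,t+s]$ exceeds $z$ exactly when $y_-(z)<y<y_+(z)$ and $F_1(y)+z-s<t<F_0(y)-z$. These intervals of $t$ are nonempty and have continuous nondecreasing endpoints. Their union is thus an interval of length $1-p(z)+s-2z$. Integrating over $z$ gives
\[
W_{H^*}(s)=\int_0^s\{1-p(z)\}\,dz,\qquad0<s\le h.
\]
The function $p$ is continuous, so the left derivative at $s$ is $1-p(s)$. Now take the $s$ in the statement. Concavity, from Lemma \ref{attain}(c), gives $W_{H^*}(s')\le\bar r+s'\{1-p(s)\}$ for all $s'>0$, with equality at $s'=s$. Hence $\ell(H^*)=1-p(s)$.
\end{proof}

\subsection{Proof of Theorem \ref{loss}}

\begin{proof}
For Lipschitz $\psi$,
\[
(Y^0-Y^1)_+\le\{Q_0(U)-\psi(U)\}_++\{\psi(U)-\psi(V)\}_++\{\psi(V)-Q_1(V)\}_+.
\]
The middle term has mean $\frac12\E|\psi(U)-\psi(V)|$, which is at most $\bar r\,\mathrm{Lip}(\psi)$ by Lemma \ref{repair}(a). This proves validity.

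For sharpness, let $G(z)$ be the supremum of the average loss over copulas with $\E(U-V)_+\le z$. When $z=\bar r$, these copulas satisfy $\kappa^+\ge\kappa_l$, and $\kappa^-\le1$ always holds. By Theorem \ref{linear}(c) with $w_0(y)=y$ and $w_1(y)=-y$, the sharp upper bound is at least $G(\bar r)$.

The function $G$ is finite, concave and nondecreasing on $[0,\infty)$. It therefore has a supergradient $\gamma\ge0$ at $\bar r>0$, and
\[
G(\bar r)\ge\gamma\bar r+\sup_C\E_C\,q(U,V),\qquad q(u,v)=\{Q_0(u)-Q_1(v)\}_+-\gamma(u-v)_+.
\]
The function $q$ is Borel, and $|q|$ is bounded by a sum of integrable functions of $u$ and of $v$. For such functions, Kantorovich duality (Kellerer, 1984) states that the supremum equals the infimum of $\int f+\int g$ over integrable $f,g$ with $f(u)+g(v)\ge q(u,v)$ everywhere. Given such $f,g$, put
\[
\phi_0(v)=\sup_u\{-f(u)-\gamma(u-v)_+\},\qquad\phi_1(v)=\sup_u\{Q_0(u)-f(u)-\gamma(u-v)_+\}.
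\]
Then $-f\le\phi_0\le g$ and $Q_0-f\le\phi_1\le g+Q_1$. Both functions are finite, nondecreasing and $\gamma$-Lipschitz. So $\psi=\phi_1-\phi_0$ is $\gamma$-Lipschitz, and
\[
f\ge-\phi_0+(Q_0-\psi)_+,\qquad g\ge\phi_0+(\psi-Q_1)_+.
\]
Adding and integrating shows that $\gamma\bar r+\int f+\int g$ is at least the infimum in the theorem. The same is therefore true of $G(\bar r)$.
\end{proof}

\subsection{Proof of Theorem \ref{marginal}}

\begin{proof}
We treat the lower bounds. The upper bounds follow by using $H^*$.

We first note that all choices can be made measurably in $x$. The suprema defining $W_{H_x}$ and $m(H_x)$ may be restricted to rational points, by monotonicity. There are countably many shuffles, and $C(H_x)$ is measurable for each. So we may always take the first shuffle satisfying the inequalities of Lemma \ref{attain}. In Lemma \ref{repair}(c), we take the smallest mixing weights that work.

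\emph{Part (a).} Validity follows by averaging. For sharpness, use the construction in the proof of Theorem \ref{main}, with $n=n(x)$ large enough that the error is at most a fixed $\epsilon>0$.

\emph{Part (b).} By Lemma \ref{valid}, for every $s>0$,
\[
W_{H_x}(s)\le r(C_x)+s\,\FNA(x),\qquad\Lambda_{H_x}(s)\le c(C_x)+s\,\FNA(x).
\]
Averaging gives $\FNA\ge\bar p:=\bar\ell(H)$.

Let $\mathcal K_1$ be the set of points $(\E z(X),\E p(X))$, where $z$ and $p$ are bounded nonnegative measurable functions with $z(x)+sp(x)\ge W_{H_x}(s)$ for all $x$ and $s>0$. By \eqref{sandwich}, this forces $p(x)\ge m(H_x)$. Define $\mathcal K_2$ in the same way from the conditions $p(x)\ge m(H_x)$ and $z(x)\ge\Gamma_{H_x}(p(x))$. Both sets are closed under increasing either coordinate. Both are convex, the second by \eqref{slices}.

Fix $s>0$. The infimum of $z+sp$ over $(z,p)\in\mathcal K_1$ is $\E W_{H_X}(s)$. To attain it, use Lemma \ref{attain}(c) and let $p(x)$ and $z(x)$ be the slope and intercept of the right tangent of $W_{H_x}$ at $s$. The infimum over $\mathcal K_2$ is $\E\Lambda_{H_X}(s)$, by the definition of $\Lambda$.

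Suppose $(\bar r,\bar p)$ were outside the closure of $\mathcal K_1$. Then a linear function with nonnegative coefficients would separate it strictly from $\mathcal K_1$. Since $\mathcal K_1$ lies in the nonnegative quadrant, we can make both coefficients positive by a small perturbation. This gives $\bar r+s\bar p<\E W_{H_X}(s)$ for some $s>0$, contrary to the definition of $\bar p$. In the same way, $(\bar c,\bar p)$ lies in the closure of $\mathcal K_2$.

Fix $\eta>0$. Applying Lemma \ref{attain} at each $x$ now gives two families of copulas, both with $\FNA\le\bar p+\eta$. The first has $\E r(C_X)\le\bar r+\eta$, and the second has $\E c(C_X)\le\bar c+\eta$. The proof of Lemma \ref{repair}(c) applies to these averages, with mixing weights constant in $x$. It yields a family that satisfies the restriction and has $\FNA\le\bar p+\eta+\{\eta/\min(\bar r,\bar c)\}^{1/2}$. Let $\eta\to0$.
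\end{proof}

\subsection{Proof of Theorem \ref{inference}}

\begin{proof}
The functional $\ell$ is nondecreasing under inclusion, and $E_\eta$ is monotone whenever $E$ is. We claim that
\begin{equation}\label{stable}
\ell(E_\eta)\ge\ell(E)-K\eta.
\end{equation}
Passing to $E_\eta$ shortens each interval $[u,v]$ by $\eta$ at both ends, and only $t\in[-s,1]$ contributes to $W$. Hence $W_{E_\eta}(s)\ge W_E(s)-2\eta(1+s)$. For $s\ge\bar r$, the ratio in \eqref{ell} therefore falls by at most $K\eta$. For $s<\bar r$, the ratio is negative by \eqref{sandwich} and can be ignored. Moreover, \eqref{slices} gives $\Gamma_{E_\eta}(p)=\Gamma_E(p+\eta)$, so the second term in \eqref{ell} falls by at most $\eta$. This proves \eqref{stable}.

If $\sup_y|\hat F_a-F_a|\le\eta$, then $\hat Q_a(u-\eta)\le Q_a(u)\le\hat Q_a(u+\eta)$, with each inequality holding whenever its arguments lie in $(0,1)$. Thus $\hat H_\eta\subset H$, and by symmetry $H_\eta\subset\hat H$. The same inclusions hold for $H^*$, and for every margin $d$. Together with \eqref{stable}, they prove (a).

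They also give $H_{2\eta}\subset\hat H_\eta\subset H$, and likewise for $H^*$. With \eqref{stable}, this yields the inequalities in (b). By Massart (1990),
\[
\P\Big(\sup_y|\hat F_a(y)-F_a(y)|>\eta\Big)\le2e^{-2n_a\eta^2}\le\alpha/2
\]
for each arm. A union bound completes the proof.
\end{proof}

\end{document}
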